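# Optimal Lower Bounds for Randomized Evaluation of Game Trees of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves the Saks–Wigderson conjecture for game trees, or equivalently for read-once AND–OR formulas. We show that on every tree with $n$ leaves, a randomized algorithm that computes the value with error probability $\varepsilon$ must read at least $(1-2\varepsilon)n^{\alpha}$ leaves in expectation on some input, where $\alpha=\log_2\frac{1+\sqrt{33}}4=0.7537\ldots$. This improves the bound $n^{0.51}$ of Heiman and Wigderson (1991), and the complete binary tree shows that the exponent is optimal. The proof hides the winning move at each node according to a *balanced policy*, and compares the resulting costs with descendant counts through a new two-sided potential. We also extend the bound to unequal leaf costs and to formulas with parity gates.

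## 1 Introduction

Evaluating a game tree is a basic task in adversarial search. The tree of a two-player zero-sum game with perfect information is known, its $n$ terminal payoffs are not, and the goal is to find the minimax value while reading few payoffs. With payoffs in $\{0,1\}$, the value is a read-once AND–OR formula. Every deterministic algorithm reads all $n$ leaves in the worst case.

A central question is how much randomization can save. On the complete binary tree with alternating moves, pruning in random order reads $O(n^\alpha)$ leaves in expectation, where

$$\alpha=\log_2\frac{1+\sqrt{33}}4=0.7537\ldots$$

Saks and Wigderson (1986) proved that this is optimal for that tree. They conjectured that no Boolean function has a larger gap between its deterministic and zero-error randomized query complexity.

For general Boolean functions the conjecture is false (Ambainis et al., 2017; Mukhopadhyay and Sanyal, 2015). For game trees, where it originated, it has to our knowledge remained open. The best bound we know that holds for every tree is $n^{0.51}$ (Heiman and Wigderson, 1991), just above the elementary bound $\sqrt n$. Irregular trees are difficult for two reasons: sibling subtrees can have very different costs, and an optimal algorithm may move back and forth between unfinished subtrees.

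We settle the question for game trees. Our adversary's rule resembles the way Bai, Jin, Mei and Yu (2022) handle irregular trees when learning imperfect-information games, namely by dividing probability among branches in proportion to an additive measure of their size. Our contributions are the following.

- We prove that every game tree with $n$ leaves requires $(1-2\varepsilon)n^\alpha$ expected queries at error $\varepsilon$ (Section 3). There is no restriction on depth, branching, order of moves or order of queries. If leaf $i$ costs $c_i$ to read, the bound is $(1-2\varepsilon)\|c\|_{1/\alpha}$.
- We deduce that the least randomized complexity of an $n$-leaf game tree is $\Theta(n^\alpha)$, and that every game tree admits a quantum speedup of power at least $2\alpha=1.507\ldots$ (Section 3.3).
- We extend the lower bound to read-once formulas over AND, OR, NOT and XOR (Section 4).

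| Result | Trees | Error | Queries |
|---|---|---|---|
| Certificate bound | all | zero | $\ge n^{0.5}$ |
| Heiman and Wigderson (1991) | all | zero | $\ge n^{0.51}$ |
| Heiman, Newman and Wigderson (1993) | depth $d$ | zero | $\ge n/2^d$ |
| **Theorem 4** | **all** | **any $\varepsilon<1/2$** | $\ge(1-2\varepsilon)\,n^{0.7537\ldots}$ |
| Saks and Wigderson (1986); Santha (1995) | complete binary, alternating | zero or bounded | $\Theta(n^{0.7537\ldots})$ |

*Table 1: Expected number of queries needed to evaluate a game tree with $n$ leaves.*

### 1.1 Related work

**Randomized evaluation of game trees.** Snir (1985) showed that randomization gives a polynomial saving on the complete binary tree. Saks and Wigderson (1986) introduced the lower bound method that we use, in which leaves have value-dependent costs and gates are shrunk into leaves one at a time. Heiman and Wigderson (1991) generalized the method and combined it with restrictions, and Santha (1995) extended it to algorithms that may err. Proposition 1 below is a version of this method, and we claim no novelty for it. Our contribution is a potential that survives every shrinking step at the optimal exponent, together with weights that make it do so.

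**Directional algorithms.** An algorithm is directional if it finishes each subtree before leaving it. Such algorithms need not be optimal (Saks and Wigderson, 1986; Vereshchagin, 1998), and they can lose a polynomial factor (Amano, 2011). Our bound applies to all algorithms.

**Balanced policies.** Farina, Kroer and Sandholm (2020) sample actions in proportion to their numbers of terminal descendants. Bai et al. (2022) define such a policy for each layer and use it to reweight mirror descent and counterfactual regret minimization. This gives a sample complexity linear in the number of information sets. They also show that the reciprocal of a balanced policy is, after normalization, a transition probability on the same tree. These works use balancing to design learners, whereas we use a similar rule on the adversary's side.

**Quantum evaluation.** Every read-once AND–OR formula has bounded-error quantum query complexity $\Theta(\sqrt n)$ (Barnum and Saks, 2004; Reichardt, 2011). The smallest quantum speedup over all game trees is therefore determined by the classical question studied here.

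## 2 Preliminaries

**Game trees.** A game tree is a rooted tree with distinct Boolean variables $z_1,\dots,z_n$ at its leaves. Its internal nodes are OR gates (moves of the max-player) and AND gates (moves of the min-player). We write $f$ for the function computed at the root. Removing unary gates and splitting large gates changes neither $f$ nor $n$, so we assume that all gates are binary. We also allow negations on edges.

**Costs and algorithms.** Each leaf has a *cost pair* $c_i=(x_i,y_i)$ of positive numbers. Reading $z_i$ costs $c_i(0)=x_i$ if $z_i=0$, and $c_i(1)=y_i$ if $z_i=1$. An algorithm is a randomized decision tree that reads no leaf twice. For $\varepsilon\in[0,1/2)$, let $R_\varepsilon(f,c)$ be the least worst-case expected cost of an algorithm that errs with probability at most $\varepsilon$ on each input. We write $R_\varepsilon(f)$ when all costs are one. Lowering a cost cannot increase $R_\varepsilon$.

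**Constants.** Throughout,

$$\lambda=\frac{1+\sqrt{33}}4,\qquad \rho=\lambda-\frac12=\frac2\lambda,\qquad p=\frac1\alpha,\qquad q=p-1 .$$

Thus $\lambda^p=2$ and $\lambda^q=\rho$. Numerically, $\lambda=1.68614\ldots$, $2\alpha<1.51$ and $0.3267<q<0.3268$.

### 2.1 Conversion to a smaller tree

Consider an AND gate whose children are leaves. If the gate has value $0$, the min-player has a winning move there. The adversary can hide that move at child $i$ with probability $\mu_i$ and set the other child to $1$. This reduces the gate to a single leaf.

**Proposition 1 (Shrinking).** *Suppose an AND gate of $f$ has leaves $1$ and $2$ as its children. Obtain $(f',c')$ by replacing the gate with a leaf of cost pair $(x,y)$. Suppose some distribution $(\mu_1,\mu_2)$ satisfies, for both orderings $(i,j)$ of $\{1,2\}$,*

$$\mu_i y\le y_i,\qquad \mu_i x\le \mu_i x_i+\mu_j y_i,\qquad x\le \mu_1x_1+\mu_2x_2+\mu_j y_i. \tag{1}$$

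*Then $R_\varepsilon(f',c')\le R_\varepsilon(f,c)$.*

The proof is in Appendix A. OR gates are handled by exchanging the roles of $0$ and $1$.

### 2.2 Balanced policies

In our setting, the balanced exploration policy of Bai et al. (2022) moves from a node with $n$ leaves below it to a child with $n_i$ leaves with probability $\mu^\star_i=n_i/n$.

This policy already gives the bound $\sqrt n$. Let both players use it, and let $\mu^\star(\ell)$ and $\nu^\star(\ell)$ be the products of their respective probabilities on the path to leaf $\ell$. The ratios telescope, so $\mu^\star(\ell)\nu^\star(\ell)=1/n$. A zero-error algorithm can be forced to read all leaves consistent with any given pure strategy of either player. By Cauchy–Schwarz,

$$R_0(f)^2\ge\sum_\ell\mu^\star(\ell)\sum_\ell\nu^\star(\ell)\ge n .$$

This argument counts only the work of verifying a winning strategy. To count the work spent on losing moves as well, we balance by the cost of refuting a move, which is also additive over children.

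**Definition 2 (Cost-balanced policy).** At an AND gate whose children have cost pairs $(x_1,y_1)$ and $(x_2,y_2)$, a *weight* $w\in(0,y_2]$ defines the policy and merged cost pair

$$\mu=\frac{(y_1,w)}{y_1+w},\qquad x(w)=\mu_1x_1+\mu_2(x_2+y_1),\qquad y(w)=y_1+w. \tag{2}$$

At *full weight* $w=y_2$, both children offer the same chance of a winning move per unit of refutation cost. This is the rule of Saks and Wigderson. Smaller weights interpolate between that rule and deleting the second child.

## 3 Balanced Shrinking

We now present the adversary and its guarantee.

### 3.1 Balanced potential

We need to relate costs to descendant counts. At full weight, (2) gives the identity

$$2x-y=\sum_i\mu_i(2x_i-y_i). \tag{3}$$

Suppose that child $i$ stands for $n_i$ original leaves and that $n_i\le y_i(2x_i-y_i)^q$. Put $n=n_1+n_2$. Comparing the cost-balanced policy $\mu$ with the count-balanced policy $\mu^\star$, Jensen's inequality gives

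$$2x-y\ \ge\ \Big(\frac ny\Big)^{1/q}\sum_i\mu_i\Big(\frac{\mu_i^\star}{\mu_i}\Big)^{1/q}\ \ge\ \Big(\frac ny\Big)^{1/q}.$$

So the inequality $n\le y(2x-y)^q$ passes through the gate, however unequal its subtrees are. Its mirror image passes through OR gates. Our potential enforces both.

**Definition 3 (Balanced potential).** On the cone $\mathcal K=\{(x,y):2x>y,\ 2y>x\}$, let

$$A(x,y)=y(2x-y)^q,\qquad B(x,y)=x(2y-x)^q,\qquad \Phi=\min\{A,B\}.$$

The function $\Phi$ is symmetric and homogeneous of degree $p$, and $\Phi(1,1)=1$.

### 3.2 Construction and theoretical guarantee

Algorithm 1 describes one shrinking step. It uses full weight unless the second child would then offer the algorithm too cheap a chance of finding a zero.

> **Algorithm 1: Balanced Shrinking (AND gate)**
>
> **Input:** cost pairs $(x_1,y_1),(x_2,y_2)\in\mathcal K$.
>
> 1. *Cap* each pair: if its larger entry exceeds $2\alpha$ times its smaller entry, lower it to that value.
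> 2. Order the children so that $x_1\ge x_2$.
> 3. If $x_1\le x_2+y_1$, take the full weight $w=y_2$.
> 4. Otherwise take a *reduced weight* $w\in(0,y_2)$ with $w\,(x(w)-x_2)=y_1y_2$.
>
> **Output:** the policy $\mu$ and the pair $(x(w),y(w))$ of (2).

**Theorem 4 (Lower bound for every game tree).** *Let $f$ be a game tree with cost pairs $c_1,\dots,c_n\in\mathcal K$, and let $\varepsilon\in[0,1/2)$. Then*

$$R_\varepsilon(f,c)\ \ge\ (1-2\varepsilon)\Big(\sum_{i=1}^n\Phi(c_i)\Big)^{\alpha}.$$

*In particular, $R_\varepsilon(f)\ge(1-2\varepsilon)n^\alpha$. If leaf $i$ has the same cost $c_i$ for both values, then $R_\varepsilon(f,c)\ge(1-2\varepsilon)\|c\|_{1/\alpha}$.*

Boolean payoffs are a special case of payoffs in $[0,1]$. The theorem therefore covers every randomized form of alpha–beta pruning, and any method that estimates the minimax value to additive error less than $1/2$.

**Overview of techniques.** The proof (Appendix C) shows that Algorithm 1 never decreases the total potential. At full weight, one application of Jensen's inequality proves this unless the merged pair lies in the window $1<y/x<\rho$. There that argument falls short by less than $0.14\%$.

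The complete binary tree approaches the edge $y/x=\rho$, so no slack is available at that point. Inside the window we recover the deficit from one of two sources. Either the children differ enough to make Jensen's inequality strict, or the minimum in $\Phi$ lowers a child's potential. At reduced weight, we show directly that $A$ and $B$ each grow by at least the potential of the second child.

### 3.3 Matching upper bound

Saks and Wigderson (1986) show that the complete binary tree of height $h$ with alternating gates has $R_0=O(\lambda^h)$. For $2^{h-1}<n\le2^h$, choose $2^h-n$ of its bottom gates and fix one input of each to the neutral value. The resulting tree has $n$ leaves and $R_0=O(n^\alpha)$. Together with Theorem 4 and the quantum bound quoted in Section 1.1, this gives the following.

**Corollary 5 (Optimal exponents).**

*(a) For each fixed $\varepsilon\in[0,1/2)$, the minimum of $R_\varepsilon(f)$ over game trees with $n$ leaves is $\Theta(n^\alpha)$.*

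*(b) Every game tree satisfies $R_{1/3}(f)=\Omega(Q(f)^{2\alpha})$, where $Q$ is bounded-error quantum query complexity. The exponent $2\alpha$ cannot be increased.*

## 4 Extension to parity gates

The same potential handles XOR gates. Up to negations, every binary gate that depends on both inputs is an AND or an XOR, so this covers the full binary basis.

**Theorem 6 (Read-once formulas over the full binary basis).** *Theorem 4 holds for every read-once formula over AND, OR, XOR and NOT.*

The deterministic complexity of such a formula is $n$. Hence the Saks–Wigderson conjecture holds for this whole class. The proof is in Appendix D.

## 5 Conclusion

Up to a constant factor, no game tree is easier for randomized algorithms than the complete binary tree of the same size. The proof balances the adversary's policy by refutation costs and ties these costs to descendant counts for both players at once. We leave open whether the same exponent holds for read-once threshold formulas, and for the two-party communication version of game tree evaluation.

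## A Technical tools

**Proof of Proposition 1.** Let $\mathsf{Alg}$ be an algorithm for $f$, and let $z$ be the new variable of $f'$. The algorithm $\mathsf{Alg}'$ draws $J\sim\mu$ and runs $\mathsf{Alg}$ with $z_J=z$ and $z_{3-J}=1$. It reads $z$ only when $\mathsf{Alg}$ reads $z_J$. Since $z_1\wedge z_2=z$, its error is at most $\varepsilon$.

The two algorithms pay the same amount on all other leaves. Fix those leaves and the coins of $\mathsf{Alg}$. Let $S$ be the ordered list of leaves in $\{1,2\}$ that $\mathsf{Alg}$ reads when $z_1=z_2=1$. The simulated run agrees with this run until $z_J$ is read, so $\mathsf{Alg}'$ reads $z$ exactly when $J\in S$. Averaged over $J$, the payments at the gate are as follows.

| Case | $\mathsf{Alg}'$ pays | $\mathsf{Alg}$ pays at least |
|---|---|---|
| $z=1$ | $\sum_{i\in S}\mu_iy$ | $\sum_{i\in S}y_i$ |
| $z=0$, $S$ empty | $0$ | $0$ |
| $z=0$, $S=(i)$ | $\mu_ix$ | $\mu_ix_i+\mu_jy_i$ |
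| $z=0$, $S=(i,j)$ | $x$ | $\mu_ix_i+\mu_j(y_i+x_j)$ |

By (1), $\mathsf{Alg}'$ pays no more in each case. Its expected cost on any input is thus at most an average of expected costs of $\mathsf{Alg}$. ∎

## B Properties of the potential

Define the *shape* of $(x,y)\in\mathcal K$ as $m=2x/y-1\in(0,3)$. Then

$$A=y^pm^q,\qquad B=y^p\beta(m),\qquad\text{where}\quad\beta(m)=\frac{1+m}2\Big(\frac{3-m}2\Big)^q .$$

Let $E(m)=\beta(m)/m^q=B/A$ and $m_0=\lambda-1=0.68614\ldots$. The shapes $m_0$, $1$ and $2m_0$ correspond to $x/y=1/\rho$, $1$ and $\rho$. All decimal bounds below come from substituting the constants of Section 2 into the displayed expressions.

**Lemma B.1 (The ratio $E$).**

*(a) $E=1$ exactly at $m_0,1,2m_0$, and $E<1$ exactly on $(m_0,1)\cup(2m_0,3)$.*

*(b) $E(m)\le s^{-0.01}E(sm)$ for all $m\in(0,3)$ and $s\in(0,1]$.*

*(c) On $[2m_0,3)$, $E$ is decreasing and $E(m)\le1-0.0236\,\big(\frac m{2m_0}-1\big)$.*

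*(d) On $[m_0,1]$, $\ 1-E(m)\le0.017\min\{m/m_0-1,\ 0.08\}$.*

*Proof.* Differentiation gives

$$D(m):=-\frac{mE'(m)}{E(m)}=\frac1{1+m}+\frac{3q}{3-m}-1 .$$

This function is strictly convex, with $0<D(m_0)<0.017$, $D(1)<0$ and $D(2m_0)>0.0236$.

(a) Clearly $E(1)=1$. Since $2\rho-1=\lambda(2-\rho)$, we have $E(2m_0)=\rho\lambda^{-q}=1$. Exchanging $x$ and $y$ gives $E(m_0)=1$. As $D$ has at most two zeros, Rolle's theorem excludes other solutions of $E=1$. The signs of $D$ at the three solutions give the remaining claim.

(b) By Cauchy–Schwarz, $D\ge(1+\sqrt{3q})^2/4-1\ge-0.01$. Integrate with respect to $\log m$.

(c) By convexity, $D>0$ on $[2m_0,3)$, so $E$ decreases. Moreover,

$$-E'(m)=2^{-p}\Big[\Big(1-\frac1m\Big)^2-(1-3q)\frac{1+m}{m^2}\Big]\Big(\frac m{3-m}\Big)^{1-q}.$$

Both nonconstant factors are positive and increasing on this interval. Hence $E$ is concave there and lies below its tangent at $2m_0$.

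(d) By convexity, $D\le0.017$ on $[m_0,1]$. Thus

$$1-E(m)\le-\log E(m)\le0.017\log(m/m_0)\le0.017\,(m/m_0-1).$$

For the other bound, put $\kappa=(y-x)/(y+x)\in[0,1/3)$. Then

$$-\log E=\log\frac{1+\kappa}{1-\kappa}-q\log\frac{1+3\kappa}{1-3\kappa}=2\sum_{j\text{ odd}}\frac{1-3^jq}{j}\kappa^j\le0.04\kappa-5.2\kappa^3,$$

because every term with $j\ge3$ is nonpositive. The last expression is at most $\frac23\cdot0.04\sqrt{0.04/15.6}<0.00136=0.017\cdot0.08$. ∎

Let $\bar E(m)=1$ for $m\le2m_0$ and $\bar E(m)=E(m)$ for $m\ge2m_0$. By Lemma B.1(c), $\bar E$ is nonincreasing. Put $\varphi(m)=m^q\bar E(m)$.

**Lemma B.2 (Concave bounds).**

*(a) The functions $\beta$ and $\varphi$ are concave. Also $\Phi(x,y)\le y^p\varphi(m)$, with equality unless $m\in(m_0,1)$.*

*(b) $\beta(u)\le0.92+0.152u\le1.376$ on $[0,3]$.*

*(c) The tangent line $T$ of $\beta$ at any point of $[m_0,3)$ satisfies $T(u)\ge0.6+0.39u$ on $[0,m_0]$.*

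*Proof.* (a) We have

$$2^p\beta''(m)=-2q(3-m)^{q-1}-q(1-q)(1+m)(3-m)^{q-2}<0 .$$

So both pieces of $\varphi$ are concave. They agree at $2m_0$, where the slope drops because $E'(2m_0)<0$. The comparison with $\Phi=y^pm^q\min\{1,E(m)\}$ follows from Lemma B.1(a).

(b) The tangent of $\beta$ at $5/3$ has intercept $0.9149\ldots$ and slope $0.1517\ldots$.

(c) The tangent at $m_0$ has intercept $0.610\ldots$ and slope $0.399\ldots$. A tangent taken further right is at least as high at $m_0$ and has no larger slope. It is therefore at least as high on $[0,m_0]$. ∎

**Lemma B.3 (Basic properties).** *Let $F=\Phi^\alpha$.*

*(a) $F$ is symmetric, concave and homogeneous of degree one, and $F(x,y)\le(x+y)/2$.*

*(b) Capping does not decrease $\Phi$. A capped pair satisfies $F(x,y)\ge0.75\max\{x,y\}$.*

*(c) $\Phi(x,y)\le y\,(1.21x)^q$.*

*Proof.* (a) Both $A^\alpha$ and $B^\alpha$ are weighted geometric means of positive linear forms, so their minimum is concave. By symmetry and concavity, $F(x,y)\le F(\frac{x+y}2,\frac{x+y}2)=\frac{x+y}2$.

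(b) Assume $x\ge y$. The function $\beta$ attains its maximum at $m=4\alpha-1>2m_0$, which corresponds to $x=2\alpha y$. From that point on, $\Phi=B$ decreases in $x$. This proves the first claim. For a capped pair, $y/x\in[p/2,1]$. Concavity gives

$$F(1,y/x)\ge\min\{F(1,p/2),F(1,1)\}=q^{q/p}>0.75 .$$

(c) With $r=x/y$, we have $B=yx^q\,r^{1-q}(2-r)^q$. The maximum of $r^{1-q}(2-r)^q$ is $2q^q(1-q)^{1-q}=(1.206\ldots)^q$. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 4

We use three lemmas, which are proved in Sections C.2–C.4. In them, $(x_i,y_i)$ are the capped and ordered pairs, $\Phi_i=\Phi(x_i,y_i)$, and $(x,y)$ is the output of Algorithm 1.

**Lemma C.1 (Admissibility).** *Algorithm 1 is well defined, and its output satisfies (1).*

**Lemma C.2 (Full weight).** *If Step 3 applies, then $(x,y)\in\mathcal K$ and $\Phi(x,y)\ge\Phi_1+\Phi_2$.*

**Lemma C.3 (Reduced weight).** *If Step 4 applies, then $(x,y)\in\mathcal K$ and $\Phi(x,y)\ge\Phi_1+\Phi_2$.*

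We argue by induction on $n$. For $n=1$, an algorithm reads the leaf with some probability $\pi$ that does not depend on its value. Its error probabilities on the two inputs sum to at least $1-\pi$, so $\pi\ge1-2\varepsilon$. Its worst-case expected cost is $\pi\max\{x_1,y_1\}$, which is at least $(1-2\varepsilon)\Phi(c_1)^\alpha$ by Lemma B.3(a).

For $n\ge2$, choose a gate whose inputs are leaves, possibly negated. Negating a variable exchanges its two costs and leaves $\Phi$ unchanged. By De Morgan's law we may therefore assume that the gate is the AND of two leaves.

Apply Algorithm 1. By Lemma C.1 and Proposition 1, capping and shrinking do not increase $R_\varepsilon$. By Lemmas B.3(b), C.2 and C.3, they keep all cost pairs in $\mathcal K$ and do not decrease $\sum_i\Phi(c_i)$. The new tree has $n-1$ leaves, so the induction hypothesis completes the proof. ∎

### C.2 Proof of Lemma C.1

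By (2), $x(w)$ is a convex combination of $x_1$ and $x_2+y_1$ with positive coefficients. In Step 3 this gives $x\le x_2+y_1$. In Step 4 it gives $x(w)>x_2+y_1$. There the continuous function $w(x(w)-x_2)$ tends to $0$ as $w\to0$ and exceeds $y_1y_2$ at $w=y_2$, so the required weight exists. In both cases,

$$w\,(x-x_2)\le y_1y_2. \tag{4}$$

The first condition in (1) holds because $\mu_1y=y_1$ and $\mu_2y=w\le y_2$. The third holds because $x=\mu_1x_1+\mu_2x_2+\mu_2y_1$ and $\mu_2y_1=\mu_1w\le\mu_1y_2$. For $i=2$, the second condition is (4). For $i=1$, it reads $x\le x_1+w$, which follows from $x_2\le x_1$ and $\mu_2y_1\le w$. ∎

### C.3 Proof of Lemma C.2

At full weight, (2) is symmetric in the children. We may thus relabel and rescale so that $y_1=s_1=s$ and $y_2=s_2=t$, where $s+t=1$ and $t\le s$. Let $m_1,m_2,m$ be the shapes of the children and of the output. By (3),

$$m=\sum_i s_i\,(s_im_i)\in(0,3), \tag{5}$$

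so $(x,y)\in\mathcal K$. By Lemma B.2(a) and the monotonicity of $\bar E$,

$$\Phi_i\le s_i(s_im_i)^q\,\bar E(m_i)\le s_i\,\varphi(s_im_i). \tag{6}$$

Jensen's inequality now gives $\Phi_1+\Phi_2\le\varphi(m)$. This proves the lemma unless $m\in(m_0,1)$. For the rest of the proof assume $m\in(m_0,1)$, so that $\Phi(x,y)=\beta(m)=m^qE(m)$.

**Case 1: $t\le1/5$.** Let $T$ be the tangent of $\beta$ at $m$. We use Lemma B.1(b), then the inequality $s^{0.99}\le s+0.01t$, and then Lemma B.2(a,b):

$$\Phi_1\le s(sm_1)^qE(m_1)\le s^{0.99}\beta(sm_1)\le s\,T(sm_1)+0.014\,t .$$

Since $tm_2\le3/5<m_0$, Lemma B.2(b,c) gives

$$T(tm_2)-t^q\beta(m_2)\ \ge\ 0.6+0.39\,tm_2-t^q(0.92+0.152\,m_2).$$

The right side is affine in $m_2\in[0,3]$, so we check the endpoints, using $0.59<5^{-q}<0.592$. At $m_2=0$ it exceeds $0.05$. At $m_2=3$ it equals $0.6+1.17t-1.376t^q$. This decreases on $(0,1/5]$, because $1.376\,q\,t^{q-1}>1.3$ there, and it exceeds $0.019$ at $t=1/5$. Hence

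$$\Phi_2\le t\cdot t^q\beta(m_2)\le t\,T(tm_2)-0.019\,t .$$

Adding the two bounds and using (5), we get $\Phi_1+\Phi_2\le T(m)=\beta(m)$.

**Case 2: $t>1/5$.** Define

$$\delta=\min\{m/m_0-1,\ 0.08\},\qquad h=\frac{1+\delta}2\le0.54,\qquad u_i=\frac{s_im_i}m,\qquad N_i=hu_i-s_i .$$

Then $\sum_is_iu_i=1$ and $m_i/(2m_0)\ge hu_i/s_i$. Lemma B.1(c) gives $s_i\bar E(m_i)\le s_i-0.0236\,(N_i)_+$. By the first inequality in (6),

$$\frac{\Phi_1+\Phi_2}{m^q}\le1-J-0.0236\sum_iu_i^q\,(N_i)_+,\qquad\text{where}\quad J=1-\sum_is_iu_i^q .$$

By Lemma B.1(d), it suffices to show

$$J+0.0236\sum_iu_i^q\,(N_i)_+\ \ge\ 0.017\,\delta. \tag{7}$$

Since $q(1-q)/2>0.1$, Taylor's theorem gives

$$J=\sum_is_i\big[1+q(u_i-1)-u_i^q\big]\ \ge\ 0.1\sum_is_i(1-u_i)_+^2 . \tag{8}$$

If $J\ge0.00136$, then (7) holds. Otherwise (8) and $s_i>1/5$ give $1-u_i<0.261$ for both $i$. Then $u_i>0.9^3$, so $u_i^q>0.9$. It is now enough to show

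$$J+0.021\max\{N_2,\ N_1+N_2\}\ \ge\ 0.017\,\delta. \tag{9}$$

Put $v=1-u_2<0.261$ and $\sigma=s-t\ge0$. Then $u_1=1+tv/s$, and

$$N_2=\frac{\delta+\sigma}2-hv,\qquad N_1+N_2=\delta-\frac{hv\sigma}s .$$

If $v\le0$, then $N_1+N_2\ge\delta$ and (9) holds. It also holds if $N_2\ge0.81\delta$. In the remaining case, $v>0$ and $\sigma<0.62\delta+2hv$. Using $s\ge1/2$,

$$N_1+N_2\ \ge\ \delta-0.62\,\delta\,\frac{hv}s-\frac{2h^2v^2}s\ \ge\ 0.825\,\delta-\frac{0.584\,v^2}s .$$

Since $st\ge0.16$, (8) gives $J\ge0.1tv^2\ge0.016\,v^2/s\ge0.021\cdot0.584\,v^2/s$. The left side of (9) is therefore at least $0.021\cdot0.825\,\delta\ge0.017\,\delta$. ∎

### C.4 Proof of Lemma C.3

Rescale so that $y_1=1$, and write $a=x_2$. Then $1+a<x<x_1\le1.51$ and $y=1+w$. Put $\theta=x-1-a>0$. From (2) and the choice of $w$,

$$x_1=x+\theta w,\qquad y_2=(1+\theta)w,\qquad a+\theta\le0.51 .$$

Define $\nu>0$ by $\Phi_2=y_2\nu^q=w(1+\theta)\nu^q$. The bound $\Phi_2\le A(a,y_2)$ and Lemma B.3(c) give

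$$\nu\le2a-y_2\le2a-w,\qquad \nu\le1.21a\le1.21(0.51-\theta). \tag{10}$$

Set $M=2x-y$, $d=2y-x$ and $d_1=2-x_1\in(0,1)$. Then

$$M=1+2\theta+(2a-w)\ge1+2\theta+\nu,\qquad d=d_1+(2+\theta)w .$$

Both are positive, so $(x,y)\in\mathcal K$. We show that $A$ and $B$ each grow by at least $\Phi_2$ from $(x_1,1)$ to $(x,y)$. This implies the lemma.

**Growth of $A$.** Let $T(u)=(1-q)M^q+qM^{q-1}u$ be the tangent of $u^q$ at $M$. By (2), $(1+w)M=(2x_1-1)+w(2a-w)$. Hence

$$A(x,y)=(1+w)T(M)=T(2x_1-1)+w\,T(2a-w)\ \ge\ A(x_1,1)+w\,T(\nu).$$

We need $T(\nu)\ge(1+\theta)\nu^q$. Let $\zeta=\nu/M$. By (10),

$$\zeta\le\frac\nu{1+2\theta+\nu}\le\frac{1.21(0.51-\theta)}{1.6171+0.79\theta}\le\frac34(0.51-\theta),$$

so $1+\theta\le1.51-\frac43\zeta$. Since $T(\nu)/\nu^q=(1-q)\zeta^{-q}+q\zeta^{1-q}$, it suffices to prove

$$g(\zeta):=(1-q)\zeta^{-q}+q\zeta^{1-q}+\tfrac43\zeta\ \ge\ 1.51\qquad\text{on }(0,1].$$

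The function $g$ is convex there, since $g''(\zeta)=q(1-q)\zeta^{-q-2}(1+q-q\zeta)>0$. Direct evaluation gives

$$g(\tfrac15)>1.516,\qquad-0.16<g'(\tfrac15)<0,\qquad g(\tfrac14)>1.52,\qquad0<g'(\tfrac14)<0.3 .$$

The tangent at $1/5$ proves the bound for $\zeta\le0.23$. The tangent at $1/4$ proves it for $\zeta\ge0.23$.

**Growth of $B$.** Let $\bar d=(d+d_1)/2$ and $G=x\,\bar d^{\,q-1}$. Convexity of $u^{q-1}$ gives $d^q-d_1^q\ge q(d-d_1)\bar d^{\,q-1}$. Since $d_1<1$,

$$B(x,y)-B(x_1,1)=x(d^q-d_1^q)-\theta w\,d_1^q\ \ge\ w\,\big[q(2+\theta)G-\theta\big]. \tag{11}$$

By (10), $\bar d=2-x+(1-\theta/2)w\le1+a-\theta-\nu$. The weighted AM–GM inequality then gives

$$\bar d^{\,1-q}\le q+(1-q)\bar d\le x(1-\xi),\qquad\text{where}\quad\xi=\frac{qa+(2-q)\theta+(1-q)\nu}x .$$

In particular, $0<\xi<1$ and

$$G\ge\frac1{1-\xi}\ge\max\Big\{1,\ \frac34+\frac94\xi\Big\}.$$

From $x\le1.51$ and $a\ge\nu/1.21$ we get $\xi\ge0.62\nu+1.1\theta$. Therefore

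$$q(2+\theta)G-\theta\ \ge\ 2q\Big(\frac34+\frac94\xi\Big)-(1-q)\theta\ \ge\ 0.49+0.91\nu+0.94\theta .$$

The tangent of $u^q$ at $1/4$ gives $\nu^q\le0.43+0.84\nu$. Also $\nu<0.62$ gives $\nu^q<0.86$. The bracket in (11) is thus at least $(1+\theta)\nu^q$, and $B$ grows by at least $\Phi_2$. ∎

## D Proof of Theorem 6

The induction of Section C.1 needs one more shrinking step, for a gate $z=z_1\oplus z_2$.

**The merged costs.** Cap both cost pairs, write $F_i=F(c_i)$, and order the children so that $F_1\ge F_2$. By negating both $z_2$ and the gate's output if necessary, assume $c_2(0)\ge c_2(1)$. Define

$$\tau=\frac{F_2}{\max\{x_1,y_1\}},\qquad t=\frac\tau{1+\tau},\qquad c(z)=c_1(z)+\tau\,c_1(1-z).$$

Lemma B.3(a) gives $\tau\le1$, so $t\le1/2$. The new pair $c$ lies in $\mathcal K$. A concave function that is homogeneous of degree one is superadditive, so Lemma B.3(a,b) gives

$$F(c)\ge(1+\tau)F_1\ge F_1+0.75F_2 .$$

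The function $u\mapsto(F_1^p+u^p)^{1/p}$ is convex, with values $F_1$ at $u=0$ and $\lambda F_1$ at $u=F_1$. Hence $(F_1^p+F_2^p)^{1/p}\le F_1+(\lambda-1)F_2$. Since $\lambda-1<0.75$, we conclude that $\Phi(c)\ge\Phi(c_1)+\Phi(c_2)$.

**The simulation.** It remains to show that replacing the gate by a leaf of cost pair $c$ does not increase $R_\varepsilon$. Given $\mathsf{Alg}$, we simulate the input $z_2\sim\mathrm{Bernoulli}(t)$, $z_1=z\oplus z_2$ as follows.

- If $z_2$ is the first of the two leaves requested, sample it without reading $z$.
- If $z_1$ is requested first, then with probability $2t$ answer with a uniform bit without reading $z$. Otherwise read $z$ and answer $z$.
- When the second leaf is requested, read $z$ if necessary and answer so that $z_1\oplus z_2=z$.

Both orders produce the stated joint law, so the error is at most $\varepsilon$. The expected price of leaf 1 is $(1-t)c_1(z)+tc_1(1-z)=(1-t)c(z)$. Let $C$ be the expected price of leaf 2. Since $t\le1/2$ and $c_2(0)\ge c_2(1)$, we have $C\ge(x_2+y_2)/2\ge F_2$. Thus, for both $b\in\{0,1\}$,

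$$t\,c_1(b)\le t\,c(b)\le\tau\max\{x_1,y_1\}=F_2\le C. \tag{12}$$

Fix $z$, the other leaves and the coins of $\mathsf{Alg}$. If neither leaf of the gate is requested, there is nothing to compare. Otherwise the leaf requested first is determined. So is the set $S\subseteq\{0,1\}$ of answers after which the other leaf is requested. The expected payments at the gate are as follows.

| First leaf | $S$ | Simulation pays at most | $\mathsf{Alg}$ pays at least |
|---|---|---|---|
| either | $\{0,1\}$ | $c(z)$ | $(1-t)c(z)+C$ |
| $z_1$ | at most one answer | $(1-t)c(z)$ | $(1-t)c(z)$ |
| $z_2$ | empty or $\{1\}$ | $t\,c(z)$ | $C$ |
| $z_2$ | $\{0\}$ | $(1-t)c_1(z)+t\,c_1(1-z)$ | $(1-t)c_1(z)+C$ |

By (12), the simulation pays no more in each case. The payments on all other leaves are equal. The step therefore does not increase $R_\varepsilon$ and does not decrease the total potential, which completes the induction. ∎
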